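# Worst-Case Uniqueness of DOA Estimation Using a Generic Vector Sensor Array: The 3M/2 Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many narrowband, fully polarized sources can always be localized from noise-free data by $M$ complete electromagnetic vector sensors at known positions. The directions-of-arrival (DOAs) are distinct but otherwise arbitrary on the sphere, and the polarizations are unrestricted. The answer is governed by the largest number $\kappa$ such that any $\kappa$ steering vectors with distinct DOAs are linearly independent. We prove that $\kappa\ge\lfloor 3M/2\rfloor-10$ for almost every placement of the sensors in three-dimensional space. This is sharp up to the additive constant: for $M\ge4$, almost every array satisfies $\kappa\le\lfloor 3M/2\rfloor+7$ once it is sufficiently dilated. Hence, up to bounded additive terms, almost every array identifies every scene of $3M/2$ noncoherent sources or $3M/4$ coherent sources, and at sufficiently large aperture it guarantees no more. The proof rests on the Ax–Schanuel theorem.

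**Index Terms**—Ax–Schanuel theorem, identifiability, Kruskal rank, polarization, vector sensor array processing.

## I. INTRODUCTION

A complete electromagnetic (EM) vector sensor, in the sense of Nehorai and Paldi [1], records all six field components at one point. An array of $M$ such sensors has $6M$ complex outputs and can resolve more sources than it has sensors. A basic question is how many sources it is *guaranteed* to resolve, whatever their DOAs and polarizations.

This question reduces to linear independence of the steering vectors [2], [3]. Tan, Ho and Nehorai [4], [5] showed that any three steering vectors with distinct DOAs are independent, and that circular polarization makes ambiguities unavoidable with $K\ge3M$ sources. Guo, Miron, Brie, Zhu and Liao [6] used the CANDECOMP/PARAFAC (CP) decomposition to obtain the sufficient condition

$$K\le M+\operatorname{rank}(\mathbf B)-2 \tag{1}$$

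for noncoherent sources. Here $\mathbf B$ is the $6\times K$ response of one sensor, and the scalar steering matrix is assumed to have Kruskal rank $M$. The right-hand side of (1) is at most $M+4$, and [6] singles out the range between this bound and $3M$ as unresolved. A recent CP analysis of arbitrary geometries in a radar setting likewise reaches $M$ targets with $M$ receiving sensors [7].

This paper locates the threshold for generic arrays. It is $3M/2$, up to an additive constant. The lower bound (Theorem 1) holds for almost every three-dimensional geometry, at any aperture, and for all scenes simultaneously. The matching upper bound (Theorem 2) holds for all sufficiently large dilations of almost every geometry.

The value $3M/2$ is suggested by a parameter count. A dependence among $K$ circularly polarized waves has $4K-2$ real parameters, and each sensor imposes six real equations. The difficulty is to prove that these equations can all be counted. The generic sampling principle of Sontag [8], extended by Alberti *et al.* [9], counts one equation per sample and gives about $M/4$ here. Whether vector-valued measurements allow fewer experiments is raised, for other inverse problems, in [9, Sec. 1.5]. A sensor has only three coordinates, so perturbing its position cannot make six equations transversal. Some ambiguities also have redundant equations, for example those with antipodal DOAs. We handle both points with Ax's transcendence theorem [10], using the comparison of transcendence degree with rational linear dimension familiar from Zilber's work on exponential sums [11].

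Section II gives the model. Section III states the main results. Section IV applies them to noncoherent and coherent signals, and Section V concludes. The two main proofs are in the Appendices.

## II. SYSTEM MODEL

Lengths are measured in units of $\lambda/2\pi$, where $\lambda$ is the wavelength. The array is $R=(r_1,\dots,r_M)\in\mathbb R^{3M}$, and "almost every" refers to Lebesgue measure. The dot product is always bilinear, without conjugation.

A far-field source has a direction $u\in S^2$ and a polarization vector $p\in\mathbb C^3\setminus\{0\}$ with $u\cdot p=0$. Its steering vector is [1]

$$\mathbf d(u,p)=\mathbf a(u)\otimes\begin{bmatrix}p\\ u\times p\end{bmatrix},\qquad \mathbf a(u)=\big[\exp(i\,r_m\cdot u)\big]_{m=1}^M. \tag{2}$$

A *scene* consists of $K$ sources with distinct DOAs and an $N\times K$ signal matrix $\mathbf S$ without zero columns. Its $N$ noise-free snapshots are

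$$\mathbf Y=[\mathbf d_1,\dots,\mathbf d_K]\,\mathbf S^T=(\mathbf A\odot\mathbf B)\,\mathbf S^T, \tag{3}$$

where $\odot$ is the Khatri–Rao product. The scene is *identifiable* if every scene with at most $K$ sources and the same data coincides with it, up to the order of the sources and the scaling shared by each $p_k$ and its signal.

Let $\kappa(R)$ be the largest $k$ such that any $k$ vectors (2) with distinct DOAs are linearly independent. Every array satisfies $3\le\kappa(R)\le3M$ [4], [5].

## III. LINEAR INDEPENDENCE OF THE STEERING VECTORS

We first pass to circular polarization by the classical Riemann–Silberstein splitting [12]. A *$K$-wave field* is a function

$$E(x)=\sum_{k=1}^K e_k\exp(i\,u_k\cdot x),\qquad i\,u_k\times e_k=e_k\ne0, \tag{4}$$

with $K\ge1$, distinct $u_k\in S^2$, and $e_k\in\mathbb C^3$. For each $u_k$, the admissible amplitudes span one complex line. Let $K_0(R)$ be the least $K$ for which some $K$-wave field vanishes at all the sensors.

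**Lemma 1:** $\kappa(R)+1=\min\{K_0(R),K_0(-R)\}$.

*Proof:* Consider a dependence among steering vectors, with its coefficients absorbed into the $p_k$. Put $e_k^\pm=p_k\pm i\,u_k\times p_k$. Then $i\,u_k\times e_k^\pm=\pm e_k^\pm$ and $\sum_k e_k^\pm\exp(i\,u_k\cdot r_m)=0$ for all $m$. For at least one sign, the amplitudes are not all zero. The plus sign gives a field (4) vanishing on $R$. The minus sign gives one with directions $-u_k$ vanishing on $-R$. Conversely, either kind of field gives a dependence with $p_k=e_k$. □

**Theorem 1:** For every $M$ and almost every $R\in\mathbb R^{3M}$,

$$\kappa(R)\ge\lfloor 3M/2\rfloor-10. \tag{5}$$

*Proof:* See Appendix A. □

**Theorem 2:** Let $M\ge4$. Suppose that $r_1,\dots,r_M$ are linearly independent over $\mathbb Q$ and that no three are collinear. For every sufficiently large $\sigma$, all arrays $R'$ in some neighborhood of $\sigma R$ satisfy

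$$\kappa(R')\le2\lceil 3M/4\rceil+5\le\lfloor 3M/2\rfloor+7. \tag{6}$$

*Proof:* See Appendix B. □

Since (6) holds on a nonempty open set, no bound valid for almost every array can improve (5) by more than 17. Moreover, if $R$ is drawn from any probability density, then $\sigma R$ satisfies both bounds with probability tending to one as $\sigma\to\infty$.

Some geometries must be excluded from Theorem 1. Suppose the sensors lie on $n$ parallel lines, and take the DOAs on a cone around the common direction. Sensors on the same line then impose the same three equations on (4), so $\kappa\le3n$. Thus a linear array has $\kappa=3$, and a square planar grid has $\kappa\le3\sqrt M$.

## IV. APPLICATIONS TO UNIQUENESS IN DOA ESTIMATION

The following criterion is of a standard type [2], [3], [13]. We include a proof because two competing scenes may share a DOA and differ in its polarization.

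**Lemma 2:** Let $1\le\eta\le\min(K,N)$. All scenes with $K$ sources and $\operatorname{rank}(\mathbf S)=\eta$ are identifiable if and only if $2K\le\kappa+\eta-1$.

*Proof:* Assume the inequality. Then $K<\kappa$, so $\operatorname{rank}(\mathbf Y)=\eta$. A competing scene with $K'\le K$ sources therefore has a signal matrix of rank at least $\eta$.

Suppose one of its sources differs from every true source in DOA or polarization. Some linear combination of the snapshots keeps this source and cancels $\eta-1$ other competing sources. Subtract the two expressions for this combination, and merge terms with equal DOAs. The result is a nontrivial dependence with at most $2K-\eta+1\le\kappa$ distinct DOAs, a contradiction. Hence all competing sources are true sources, and linear independence determines their signals.

Now let $2K\ge\kappa+\eta$. Choose steering vectors with distinct DOAs such that $\mathbf d_1+\dots+\mathbf d_{\kappa+1}=0$. If $K>\kappa$, a scene containing them can be rewritten without the first. If $K\le\kappa$, take the snapshots $\mathbf d_1+\dots+\mathbf d_K,\ \mathbf d_2,\dots,\mathbf d_\eta$, with any further snapshots zero. These data are also produced by $\kappa+\eta-K\le K$ sources that exclude the first. □

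**Corollary 1:** Almost every array identifies every scene for which

$$2K\le\lfloor3M/2\rfloor+\operatorname{rank}(\mathbf S)-11. \tag{7}$$

For the arrays $R'$ of Theorem 2, a nonidentifiable scene with $K$ sources and signal rank $\eta$ exists whenever $1\le\eta\le\min(K,N)$ and $2K\ge\lfloor3M/2\rfloor+\eta+7$.

### A. The Case of Noncoherent Signals

If $\mathbf S$ has full column rank, (7) becomes

$$K\le\lfloor3M/2\rfloor-11.$$

This exceeds the most favorable value of (1) for all $M\ge32$, and it needs no assumption on the ranks of $\mathbf A$ or $\mathbf B$. The arrays of Theorem 2 cannot guarantee more than $\lfloor3M/2\rfloor+6$ sources. For them, the classical limit $3M$ is too large by an asymptotic factor of two.

Our result uses the known sensor positions. Condition (1) also gives uniqueness of the unconstrained CP decomposition, which we do not claim.

### B. The Case of Coherent Signals

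If $\operatorname{rank}(\mathbf S)=1$, (7) becomes

$$K\le\lfloor3M/4\rfloor-5.$$

The arrays of Theorem 2 cannot guarantee more than $\lfloor3M/4\rfloor+4$ such sources. By comparison, the polarization smoothing condition of [6] covers at most six fully coherent sources, however large $M$ is. Corollary 1 needs only one snapshot and no shift invariance.

## V. CONCLUSION

Up to an additive constant, $3M/2$ is the best bound on linear independence of the steering vectors that holds for almost every array of $M$ complete vector sensors. This determines the corresponding worst-case source capacity for every signal rank.

The results concern noise-free uniqueness, and Theorem 1 does not certify any individual array. The exact additive constant remains open. So does the question of whether a compact or specially designed array can exceed $3M/2$ by an amount proportional to $M$.

## APPENDIX A
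## PROOF OF THEOREM 1

We show that if the arrays on which some $K$-wave field vanishes do not form a null set, then

$$3M\le2K+19. \tag{A1}$$

By Lemma 1, almost every array then has $2(\kappa+1)\ge3M-19$, which is (5).

The main idea is a dichotomy. If the phases $r_m\cdot u_k$ satisfy few rational relations, each sensor removes six of about $4K$ parameters. If they satisfy many, only about $K$ direction parameters remain. We then drop the conjugate equations, so that each sensor removes three of about $2K$ parameters. Sensors that lie on zero curves of the field require separate arguments.

### A. Zeros of a $K$-Wave Field

The first statement below is essentially in [4]. A real counterpart of the last is in [14].

**Lemma 3:** Regard a $K$-wave field $E$ as a function on $\mathbb C^3$.

1. Any three amplitudes with distinct directions are linearly independent. In particular, $K\ge4$ if $E$ has a zero.
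2. At a zero of $E$, the Jacobian $\nabla E$ is symmetric and traceless.
3. Suppose $E$ vanishes on a piece of the line $x+\mathbb C\ell$. Group the waves by the value of $u_k\cdot\ell$. Then the sum over each group vanishes at $x$, and $\ell$ is a multiple of a real vector.
4. $E$ does not vanish on any piece of a complex surface.

*Proof:* 1) An amplitude has the form $e=f+i\,u\times f$, with $f\perp u$ real. Hence $e\cdot e=0$, and the line $\mathbb Ce$ determines $u$. Three distinct points of a smooth conic are not collinear.

2) We have $\operatorname{curl}E=E$ and $\operatorname{div}E=0$.

3) Exponentials with distinct frequencies are independent, so each group vanishes separately. By 1), a group has at least four directions. Their differences span at least a real plane, and they are orthogonal to $\ell$.

4) Let $\mathbf n$ be the normal to such a surface. By 2), $\nabla E=\alpha\,\mathbf n\mathbf n^T$ on the surface, with $\alpha\,\mathbf n\cdot\mathbf n=0$. If $\mathbf n\cdot\mathbf n\ne0$ somewhere, $E$ solves $\Delta E=-E$ with zero Cauchy data on a noncharacteristic surface. Cauchy–Kovalevskaya uniqueness then gives $E\equiv0$, which is impossible. Otherwise, the surface is locally the graph of a solution of $(\partial_1\phi)^2+(\partial_2\phi)^2=-1$. Its characteristics are straight lines with the nonreal direction $\mathbf n$, contrary to 3). □

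### B. Two Algebraic Tools

Let $\mathbb L$ be the field of quotients of complex-valued analytic functions on a ball. For a finite list $f$ in $\mathbb L$, let $\operatorname{td}(f)$ be its transcendence degree over $\mathbb C$. Let $\operatorname{rk}(f)$ be the generic rank over $\mathbb C$ of its Jacobian. Put

$$\operatorname{td}(f\mid g)=\operatorname{td}(f,g)-\operatorname{td}(g),\qquad \operatorname{rk}(f\mid g)=\operatorname{rk}(f,g)-\operatorname{rk}(g).$$

Both quantities are subadditive in $f$ and do not increase when $g$ is enlarged. Also, $\operatorname{rk}(f\mid g)\le\operatorname{td}(f\mid g)$. Shrinking the ball changes neither.

Ax's theorem [10, Th. 3] states that if $x_1,\dots,x_n$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}(x,\exp x)\ge n+\operatorname{rk}(x)$. Consequently, whenever $\mathbb C(f)$ contains these functions and their exponentials,

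$$\operatorname{td}(f)\ge n+\operatorname{rk}(f). \tag{A2}$$

The second tool is a standard valuation construction (cf. [15]).

**Lemma 4:** Let $\mathbb C\subset F\subset\mathbb L$ be fields, and let $t_1,\dots,t_K\in\mathbb L$ be nonzero. Let $\mathcal A\subset\mathbb Q^K$ be a subspace spanned by integer vectors $a$ with $\prod_kt_k^{a_k}\in F$. Put

$$\gamma=K-\dim\mathcal A-\operatorname{trdeg}(F(t)/F).$$

There is a valuation $\nu$ of $\mathbb L$, trivial on $F$, such that $\Lambda=\{a\in\mathbb Q^K:\sum_k a_k\nu(t_k)=0\}$ contains $\mathcal A$ and $\dim(\Lambda/\mathcal A)\le\gamma$. In particular, $\gamma\ge0$.

*Proof:* Choose a transcendence basis among the $t_k$ and give its members $\mathbb Q$-independent real values. Extend the resulting monomial valuation to $\mathbb L$. □

Indices with the same value $\nu(t_k)$ are said to form a *class*.

### C. Counting the Equations

A *family with $M$ free sensors* in dimension $D\in\{2,3\}$ consists of analytic functions $r_m,u_k$ with values in $\mathbb R^D$, and $e_k$ with values in $\mathbb C^3$, defined on a real ball. We require $\operatorname{rk}(r_1,\dots,r_M)=DM$ and

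$$\sum_{k=1}^Ke_kt_{mk}=0\quad(1\le m\le M),\qquad t_{mk}=\exp(i\,r_m\cdot u_k). \tag{A3}$$

For $D=3$, the list $\theta=(u,e)$ describes a $K$-wave field at each parameter value. For $D=2$, it describes one with directions $(u_k,h)$, where $h$ is constant. In that case the $u_k$ lie on a fixed circle, and the field vanishes on the vertical line through each $r_m$. In both cases,

$$\operatorname{td}(u)\le(D-1)K,\qquad\operatorname{td}(e\mid u)\le K,\qquad\operatorname{td}(\bar e\mid u)\le K.$$

For $a\in\mathbb Q^K$, write $v_a=\sum_ka_ku_k$. Let $\mathcal A_m$ be the space of those $a$ for which $r_m\cdot v_a$ is a constant plus a rational combination of the phases $r_j\cdot u_k$ with $j<m$. Define

$$n_m=K-\dim\mathcal A_m,\qquad\tau_m=\operatorname{td}(u\mid r_{\le m}),\qquad\gamma_m=n_m-\operatorname{td}(t_m\mid\theta,r_{\le m},t_{<m}).$$

Define $\gamma_m^*$ in the same way, with $\bar e$ adjoined to $\theta$. Both $\gamma_m$ and $\gamma_m^*$ are nonnegative.

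Modulo constants, the phases of the first $m$ sensors span a rational space of dimension $\sum_{j\le m}n_j$. The list $f=(\theta,r_{\le m},t_{\le m})$ satisfies

$$\operatorname{td}(f)\le Dm+\tau_m+K+\sum_{j\le m}(n_j-\gamma_j),\qquad\operatorname{rk}(f)=Dm+\operatorname{rk}(\theta\mid r_{\le m}).$$

Applying (A2) to $f$, and then to $(f,\bar e)$, gives

$$\operatorname{rk}(\theta\mid r_{\le m})+\sum_{j\le m}\gamma_j\le K+\tau_m, \tag{A4}$$

$$\sum_{j\le m}\gamma_j^*\le2K+\tau_m. \tag{A5}$$

The next lemma shows that a sensor can lose an equation only through many rational relations.

**Lemma 5:** If $\gamma_m\le2$, then $2n_m\le K+4$. If $\gamma_m^*\le5$, then $2n_m\le K+10$.

*Proof:* Write $t_k=t_{mk}$ and $F=\mathbb C(\theta,r_{\le m},t_{<m})$. Consider the map $y\mapsto\sum_ky_k\,dt_k/t_k$ from $\mathbb L^K$ to the Kähler differentials $\Omega_{\mathbb L/F}$. Its rank is $\operatorname{trdeg}(F(t)/F)=n_m-\gamma_m$. Its kernel therefore contains $\mathcal A_m\otimes\mathbb L$ with codimension $\gamma_m$.

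Differentiating (A3) shows that the vector $y_k=(w\cdot e_k)t_k$ lies in this kernel for every $w\in\mathbb L^3$. If $\gamma_m\le2$, some $w\ne0$ thus satisfies

$$\big((w\cdot e_k)t_k\big)_k\in\mathcal A_m\otimes\mathbb L. \tag{A6}$$

Normalize one coordinate of $w$ to one. By Lemma 3, the number $z$ of indices with $w\cdot e_k=0$ is at most two, and $w$ has transcendence degree at most $2-z$ over $F$. By (A6), $y$ has transcendence degree at most $K-n_m$. All but $z$ of the $t_k$ belong to $F(w,y)$. Hence $n_m-\gamma_m\le2+K-n_m$, which proves the first claim.

For the second, adjoin $\bar e$ to $F$ and also use the conjugate equation $\sum_k\bar e_kt_k^{-1}=0$. If $\gamma_m^*\le5$, there is a nonzero $(w,w')\in\mathbb L^6$ for which the vector

$$y_k=(w\cdot e_k)t_k-(w'\cdot\bar e_k)t_k^{-1}$$

lies in $\mathcal A_m\otimes\mathbb L$. Each $t_k$ is algebraic over $F(w,w',y)$ unless both of its coefficients vanish. This happens for $z\le2$ indices, which impose at least $z$ independent linear conditions on $(w,w')$. As before, $n_m-\gamma_m^*\le5+K-n_m$. □

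Conversely, many rational relations leave few direction parameters.

**Lemma 6:** If $m_1<\dots<m_D=m$, then

$$\tau_m\le\frac{D-1}{D}\,(n_{m_1}+\dots+n_{m_D}).$$

*Proof:* Each vector $a$ in a basis of $\mathcal A_{m_l}$ gives an identity

$$\sum_k\Big(a_kr_{m_l}+\sum_{j<m_l}q_{jk}r_j\Big)\cdot u_k=\text{constant},\qquad q_{jk}\in\mathbb Q. \tag{A7}$$

View all these identities as a linear system in $u$. Its rows are independent for generic $r_{\le m}$. To see this, replace $r_j$ by $s^jr_j$, divide the rows belonging to $m_l$ by $s^{m_l}$, and let $s\to\infty$. The limiting rows $a\otimes r_{m_l}$ are independent whenever $r_{m_1},\dots,r_{m_D}$ are. The solutions therefore form an affine space of dimension $\sum_ln_{m_l}$.

The Zariski closure of the image of $(r_{\le m},u)$ is irreducible, has dimension $Dm+\tau_m$, and has Zariski-dense real points. At a generic real point it is smooth and projects submersively onto the coordinates $r_{\le m}$. The real fiber through that point contains an analytic manifold $Z$ of dimension $\tau_m$. This manifold satisfies (A7) and lies in a product of $K$ real spheres in $\mathbb R^D$.

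It remains to show that every analytic manifold $Z$ in such a product satisfies

$$\dim\operatorname{aff}Z\ge\frac D{D-1}\dim Z,$$

where $\operatorname{aff}$ denotes the affine hull. We use induction on $K$. Shrink $Z$ so that $u_1$ has constant rank $c\le D-1$, and let $Z'$ be a fiber of $u_1$. Then

$$\dim\operatorname{aff}Z\ge\dim\operatorname{aff}Z'+\dim\operatorname{aff}u_1(Z).$$

A real sphere contains no segment. So if $c\ge1$, the last term is at least $c+1\ge cD/(D-1)$. Since $\dim Z'=\dim Z-c$, the induction is complete. □

### D. Directions on a Cone

**Lemma 7:** A family with $D=2$ and $J$ free sensors satisfies $3J+\operatorname{rk}(\theta\mid r)\le2K+10$.

*Proof:* If at most one sensor has $\gamma_j\le2$, the claim follows from (A4) and $\tau_J\le K$. Otherwise, let $m$ be the second such sensor. Lemmas 5 and 6 give $2\tau_m\le K+4$. Put

$$\epsilon_j=\tau_{j-1}-\tau_j=2-\operatorname{td}(r_j\mid u,r_{<j}).$$

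Suppose that $\gamma_j+2\epsilon_j\ge3$ for all $j>m$. Then $\sum_{j\le J}\gamma_j\ge3J-6-2(\tau_m-\tau_J)$, and (A4) gives the claim.

We may therefore fix $j$ with $\gamma_j+2\epsilon_j\le2$. For $a\in\mathcal A_j$, we have $r_j\cdot v_a\in\mathbb C(u,r_{<j})$. Hence

$$\epsilon_j\ge\dim\operatorname{span}_{\mathbb L}\{v_a:a\in\mathcal A_j\}. \tag{A8}$$

Apply Lemma 4 to $t_j$, $\mathcal A_j$ and $F=\mathbb C(\theta,r_{\le j},t_{<j})$.

The terms of least valuation in (A3) give a dependence among their amplitudes over the residue field. Their class thus has at least four members. If $\gamma_j=0$, then $\Lambda=\mathcal A_j$, and the differences of the $u_k$ in this class force $\epsilon_j=2$ by (A8). This is excluded. So $\gamma_j\in\{1,2\}$ and $\epsilon_j=0$, and (A8) gives $\mathcal A_j=\{a:v_a=0\}$.

It follows that the vectors $v_a$, $a\in\Lambda$, generate a field of transcendence degree at most four. If $k\ne l$ belong to one class, the chord $u_k-u_l$ is defined over this field. A nonzero chord vector of a fixed circle determines its endpoints up to two choices. Thus every $u_k$ in a class of size at least two is algebraic over this field.

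Take $w$ as in (A6), scaled so that the least valuation of its coordinates is zero. Any three amplitudes are independent over $F$, so $\nu(w\cdot e_k)=0$ for all but at most two *exceptional* indices.

Let $\varphi$ be a rational linear functional on the $\mathbb Q$-span of the functions $u_k$. Suppose it vanishes on the exceptional $u_k$ and on all $u_k$ in classes of size at least two. By (A6),

$$\sum_k\varphi(u_k)(w\cdot e_k)t_{jk}=0.$$

Any nonzero terms of this sum would have distinct valuations, so $\varphi=0$. Every $u_k$ is therefore a rational combination of the vectors just listed. This gives $\operatorname{td}(u)\le4+2$ and $\operatorname{rk}(\theta)\le K+6$.

Finally, $\operatorname{rk}(r\mid\theta)=0$. Otherwise, after holomorphic extension near a generic real point, some sensor would move along a complex curve with $\theta$ fixed. The field would vanish on the vertical cylinder over that curve, contrary to Lemma 3. Thus $2J+\operatorname{rk}(\theta\mid r)=\operatorname{rk}(\theta)\le K+6$. Multiplying by $3/2$ proves the claim. □

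### E. Sensors on Zero Curves

Now let $D=3$ and $\mu=\operatorname{rk}(\theta)$. Extend the family holomorphically near a generic real point. On a fiber of $\theta$, the point $r_m$ sweeps out a complex manifold of zeros of dimension $\operatorname{rk}(r_m\mid\theta)$. By Lemma 3, this dimension is zero or one. Call the sensor *sliding* if it is one.

For a sliding sensor, the constant rank theorem gives

$$\theta=\theta(\beta),\qquad r_m=\Gamma(\beta,s),\qquad E_\beta(\Gamma(\beta,s))=0. \tag{A9}$$

Here $\beta\in\mathbb C^\mu$, the map $\theta(\beta)$ is an immersion, and $s$ is one coordinate of $r_m$. After shrinking the ball, the dimension of the affine hull of the curve $\Gamma(\beta,\cdot)$ is constant.

**Lemma 8:** If these curves are not straight lines, then $\mu\le K+14$.

*Proof:* If the curves are planar, write their planes as $\mathbf n(\beta)\cdot x=c(\beta)$, with one coordinate of $\mathbf n$ equal to one. Fix a real parameter value such that every rational polynomial relation among $u$ and $\mathbf n$ that holds there holds identically. This excludes only countably many null sets. We refer to this property as *genericity*.

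We now work with functions of $s$ alone. Write $\Gamma'=\partial_s\Gamma$ and $t_k=\exp(i\,u_k\cdot\Gamma)$. A variation $\delta=(\delta u,\delta e)$ produces

$$\delta E(\Gamma)=\sum_k\big(\delta e_k+i(\delta u_k\cdot\Gamma)e_k\big)t_k.$$

For variations tangent to the family, (A9) gives $\delta E(\Gamma)=-\nabla E(\Gamma)\,\delta\Gamma$. Also $\nabla E(\Gamma)\Gamma'=0$. By symmetry, the image of $\nabla E(\Gamma)$ is orthogonal to $\Gamma'$. We distinguish two cases.

*Case I: No nonzero real vector is orthogonal to $\Gamma'(s)$ for all $s$.* Let $\pi$ be the identity, and let $\mathcal N=(\Gamma')^\perp$.

*Case II: The curve is planar and $\mathbf n$ is real.* Let $\pi$ be the orthogonal projection onto $\mathbf n^\perp$. Let $\mathcal N=\nabla E(\Gamma)\,\mathbf n^\perp$, which has dimension at most one. Restrict the tangent variations by the three conditions $\delta\mathbf n=0$, $\delta c=0$, so that $\delta\Gamma\in\mathbf n^\perp$.

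In both cases,

$$\delta E(\Gamma)\in\mathcal N\subset(\Gamma')^\perp. \tag{A10}$$

The space $\mathcal N$ is defined over a field $F\supset\mathbb C(\Gamma)$ of transcendence degree at most five. Since the curve is not straight, $\Gamma'\cdot e_k\equiv0$ for at most one $k$ in Case I, and for no $k$ in Case II.

The function $v_a\cdot\Gamma$ is constant exactly when $a$ lies in $\mathcal A=\{a:\pi v_a=0\}$. By (A2), $\operatorname{td}(\Gamma,t)\ge K-\dim\mathcal A+1$. Lemma 4 therefore gives a valuation trivial on $F$ with $\dim(\Lambda/\mathcal A)\le4$.

For $a\in\mathcal A$, genericity gives $\pi\,\delta v_a=0$. Impose this equation for all $a\in\Lambda$. The total number of imposed conditions is at most $12$ in Case I and $3+8$ in Case II. We obtain a space $\mathcal T$ of tangent variations with $\dim\mathcal T\ge\mu-12$, on which $\pi\,\delta u_k$ is constant within each class.

Call a variation of one wave *admissible* if it satisfies the linearizations of $u_k\cdot u_k=1$ and $i\,u_k\times e_k=e_k$. Then $\delta u_k\perp u_k$, and $\delta u_k$ determines $\delta e_k$ up to a multiple of $e_k$. For a singleton class $C$, let $\mathcal W_C$ consist of all admissible variations, so that $\dim\mathcal W_C\le3$. For a larger class, let $\mathcal W_C$ consist of the admissible variations of its waves whose direction part occurs in $\mathcal T$. Its dimension is $|C|+p_C$, where $p_C$ is the dimension of the space of those direction parts. Thus $\mathcal T\subset\bigoplus_C\mathcal W_C$.

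Define the valuation of a vector modulo $\mathcal N$ as the least valuation of its coordinates in a basis defined over $F$. We construct subspaces $\mathcal S_C\subset\mathcal W_C$ with two properties:

- Each nonzero element of $\mathcal S_C$ produces a vector $\delta E(\Gamma)$ whose valuation modulo $\mathcal N$ is that of the class $C$.
- $\dim\mathcal W_C-\dim\mathcal S_C\le|C|$, except for at most one class, where the bound is $|C|+2$.

*Singleton classes.* If $\Gamma'\cdot e_k\not\equiv0$, take the variations $\delta e_k=\alpha_1e_k$, $\delta u_k=\alpha_2e_k$. They are admissible and produce $(\alpha_1+i\alpha_2\,e_k\cdot\Gamma)e_kt_k$. Here $e_k\notin\mathcal N$ and $e_k\cdot\Gamma$ is nonconstant, so this two-dimensional space works. For the one possible exception in Case I, take $\mathcal S_C=0$.

*Larger classes in Case I.* Let $k\ne l$ belong to $C$. The common variation $\delta u_k=\delta u_l$ is orthogonal to both $u_k$ and $u_l$. If $u_l=-u_k$, genericity forces it to vanish. Hence $p_C\le1$. Take the amplitude variations of one wave in $C$ with $\Gamma'\cdot e_k\not\equiv0$.

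*Larger classes in Case II.* The projection $\pi\,\delta u_k$ determines $\delta u_k$. This follows from $u_k\cdot\delta u_k=0$ if $\mathbf n\cdot u_k\ne0$, and from genericity otherwise. Hence $p_C\le2$. Choose $k\ne l$ in $C$. If $e_k,e_l$ are independent modulo $\mathcal N$, take their two-dimensional space of amplitude variations.

Otherwise, $\mathcal N$ is a line in $\operatorname{span}(e_k,e_l)$, and we take $\mathcal S_C=0$. If this happens for only one class, that class is the exception. If it happens for two, then $\mathcal N$ is the intersection of two distinct constant planes. By (A10), it is spanned by $\mathbf n$. We claim that $p_C=0$ for every such class.

Let $H$ be the half-turn about $\mathbf n$. The vector $He_k$ is isotropic and lies in $\operatorname{span}(e_k,\mathbf n)=\operatorname{span}(e_k,e_l)$. It is therefore proportional to $e_k$ or $e_l$. In the first case $\mathbf n\cdot e_k=0$, so this plane would be tangent to the conic and could not contain $e_l$. Hence $u_l=Hu_k$. Genericity now gives $\pi\,\delta u_l=-\pi\,\delta u_k$. These two projections are also equal, so $p_C=0$, as claimed.

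Distinct classes have distinct valuations. By (A10), $\mathcal T$ therefore meets $\bigoplus_C\mathcal S_C$ only in zero. It follows that $\mu-12\le\dim\mathcal T\le K+2$. □

### F. Proof of (A1)

The pairs consisting of a $K$-wave field and an array of its zeros form a real analytic set. Such a set is a countable union of analytic manifolds [16]. If its projection to $\mathbb R^{3M}$ is not null, Sard's theorem shows that one of these manifolds projects submersively somewhere. This gives a family with $D=3$ and $M$ free sensors.

Let $J$ be the number of sliding sensors, and list them first. Then

$$3M\le\operatorname{rk}(\theta,r)\le\mu+J. \tag{A11}$$

If $\mu\le K+14$, then (A11) and $K\ge4$ give $3M\le\frac32(K+14)\le2K+19$. We may thus assume $\mu>K+14$. By Lemma 8, every sliding sensor then slides along a straight line.

*a) No sliding sensor.* Call sensor $m$ *thin* if $2n_m\le K+10$. By Lemma 5, every other sensor has $\gamma_m\ge3$ and $\gamma_m^*\ge6$. If at most two sensors are thin, (A5) gives $6(M-2)\le4K$, which implies (A1).

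Otherwise, let $m$ be the third thin sensor. Lemma 6 gives $\tau_m\le K+10$. Since $\operatorname{rk}(r\mid\theta)=0$, (A4) yields

$$3(M-m)\le\operatorname{rk}(\theta\mid r_{\le m})\le2K+10-3(m-3).$$

This is (A1).

*b) At least one sliding sensor.* By Lemma 3, the line of a sliding sensor $m$ has a real unit direction $\ell$. It splits the waves into $g$ groups, each vanishing at $r_m$. After shrinking the ball, $\ell$ is analytic and the groups are fixed. Each group imposes three independent linear equations on its amplitudes. Hence

$$\mu\le\operatorname{rk}(u,r_m)+\operatorname{rk}(e\mid u,r_m)\le\operatorname{rk}(u)+3+K-3g. \tag{A12}$$

Suppose two lines have directions $\ell_1,\ell_2$ that are not identically parallel. Let $g$ be the larger of their numbers of groups. Each $u_k$ is determined up to two choices by $\ell_1$, $\ell_2$, $u_k\cdot\ell_1$ and $u_k\cdot\ell_2$. Thus $\operatorname{rk}(u)\le4+2g$, and (A12) gives $\mu\le K+6$, contrary to our assumption.

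All the lines therefore have a common direction $\ell$. Each group lies on a cone around $\ell$, so $\operatorname{rk}(u)\le2+g+K$. Then (A12) gives $\mu\le2K+3$. If $J\le6$, (A11) proves (A1).

Let $J\ge7$. Fix a group $G$, with parameters $\theta_G$ and common height $h=u_k\cdot\ell$. Put $q=(\ell,h)$, so that $\operatorname{rk}(q)\le3$. The sequence $\operatorname{rk}(q\mid r_{\le j})$, $0\le j\le J$, is nonincreasing. Let $\rho$ be its last value, and discard the $z$ sensors at which it drops. Then $z+\rho\le3$.

Each retained sensor satisfies $\operatorname{rk}(r_j\mid q,r_{<j})=3$. These $J-z$ sensors are thus free on a generic level set of $q$. Projecting along $\ell$ gives a family with $D=2$ for the waves in $G$. By Lemma 7,

$$3(J-z)+\operatorname{rk}(\theta_G\mid q,r_{\le J})\le2|G|+10.$$

Removing $q$ from the conditioning adds at most $\rho$ to the rank, and $3z+\rho\le9$. Hence

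$$\operatorname{rk}(\theta_G\mid r_{\le J})\le2|G|-(3J-19).$$

The remaining $M-J$ sensors do not slide, and $3J-19>0$. Summing over the groups gives

$$3(M-J)\le\operatorname{rk}(\theta\mid r_{\le J})\le2K-g(3J-19)\le2K-3J+19.$$

This proves (A1), and with it Theorem 1. □

## APPENDIX B
## PROOF OF THEOREM 2

If $e$ is an amplitude for $u$, then $\bar e$ is an amplitude for $-u$. Put $L=\lceil3M/4\rceil$. It suffices to find a field

$$\operatorname{Re}\sum_{k=1}^{L+3}e_k\exp(i\,u_k\cdot x)$$

that vanishes on the array, with nonzero amplitudes and all directions $\pm u_k$ distinct. This is a $(2L+6)$-wave field, so Lemma 1 then gives (6).

We first treat the phases $t_{mk}$ as independent numbers of modulus one. For $\zeta_k\in\mathbb C$ and real $v_k\perp u_k$, define

$$\Psi(\zeta,v)=\Big(\operatorname{Re}\sum_{k=1}^{L+3}\zeta_ke_kt_{mk}\exp(i\,r_m\cdot v_k)\Big)_{m=1}^M\in\mathbb R^{3M}.$$

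We choose the data so that $\Psi$ is a submersion at $(\zeta,v)=(\mathbf 1,0)$ and vanishes there.

*Step 1: Full rank.* We use a degeneration in the spirit of Draisma [17]. Choose $u_1,\dots,u_L$ with all $\pm u_k$ distinct and none parallel to a plane through three sensors. Choose any nonzero amplitudes for them. The complex span of the Jacobian columns of wave $k$ is generated by

$$\big(t_{mk}e_k+t_{mk}^{-1}\bar e_k\big)_m,\qquad\big(f(r_m)(t_{mk}e_k-t_{mk}^{-1}\bar e_k)\big)_m, \tag{B1}$$

where $f$ ranges over the affine functions that are constant along $u_k$. The minors are Laurent polynomials in $t$, and the unit torus is Zariski dense. It therefore suffices to obtain rank $3M$ for some nonzero complex values of the $t_{mk}$.

Assign to wave $k$ the four sensors $4k-3,\dots,4k$, counted modulo $M$. Put $t_{mk}=s$ at the first three, $t_{mk}=1/s$ at the fourth, and $t_{mk}=1$ elsewhere. Divide (B1) by $s$ and let $s\to\infty$. The limits are supported on the four assigned sensors, where they equal

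$$(e_k,e_k,e_k,\bar e_k),\qquad(f_1e_k,f_2e_k,f_3e_k,-f_4\bar e_k).$$

Here $f_1,\dots,f_4$ are the values of $f$ at those sensors. Taking $f=1$ and subtracting isolates the fourth block. By the choice of $u_k$, the values $f_1,f_2,f_3$ are arbitrary, so the other three blocks can be isolated as well.

Since $4L\ge3M$ and $M\ge4$, every sensor is assigned to at least three different waves. Their amplitudes span $\mathbb C^3$ by Lemma 3. The limiting rank is thus $3M$. Fix phases of modulus one for which the first $L$ waves give this rank.

*Step 2: A zero.* Choose noncollinear real vectors $g_1,g_2,g_3$ with sum zero. Choose unit vectors $u_{L+l}\perp g_l$ such that the three vectors $u_{L+l}\times g_l$ are independent. This is possible, for instance with the first two products in the plane of the $g_l$ and the third normal to it. A small perturbation makes all the directions $\pm u_k$ distinct.

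Put $e_{L+l}=g_l+i\,u_{L+l}\times g_l$. The map

$$(\phi_1,\phi_2,\phi_3)\mapsto\operatorname{Re}\sum_{l=1}^3e_{L+l}\exp(i\phi_l)$$

vanishes at zero and has an invertible derivative there. Its image contains a neighborhood of zero. Scale the first $L$ amplitudes by a sufficiently small positive number, which preserves the rank. At each sensor, the phases of the last three waves can then be chosen to cancel the others. This gives $\Psi(\mathbf 1,0)=0$.

*Step 3: Realizing the phases.* For any spherical cap $U$ and real $\xi\ne0$, the Riemann–Lebesgue lemma gives $\int_U\exp(i\sigma\,\xi\cdot u)\,du\to0$ as $\sigma\to\infty$. Every nontrivial integer combination of the $r_m$ is nonzero. By Weyl's criterion, the vector $(\exp(i\sigma\,r_m\cdot u))_m$, with $u$ uniform on $U$, becomes equidistributed on the $M$-torus. We can therefore choose directions $u_k^\sigma\to u_k$ with

$$\exp(i\sigma\,r_m\cdot u_k^\sigma)\to t_{mk}\quad\text{for all }m,k.$$

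Give wave $k$ the direction $\tilde u_k=(u_k^\sigma+v_k/\sigma)/\|u_k^\sigma+v_k/\sigma\|$ and the amplitude $\zeta_ke_k(\tilde u_k)$. Here $e_k(\cdot)$ is a continuous local choice of amplitude extending $e_k$. We have $\sigma(\tilde u_k-u_k^\sigma)\to v_k$ locally uniformly. The values of the resulting real field on $\sigma R$ thus converge locally uniformly to $\Psi(\zeta,v)$.

Restrict to a small $3M$-dimensional ball centered at $(\mathbf 1,0)$ on which $\Psi$ is a diffeomorphism and all $\zeta_k$ are nonzero. By Brouwer degree, every continuous map sufficiently close to $\Psi$ on this ball has a zero. This applies to $\sigma R$ for every sufficiently large $\sigma$ and, for each such $\sigma$, to all sufficiently nearby arrays. The directions $\pm\tilde u_k$ remain distinct, so (6) follows. □
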